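# Tilt and velocity estimator for a 3D non-rigid pendulum on a slipping pivot, given a lower bound on friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for contact-aided tilt estimators usually require a contact point at rest. We replace this requirement by Coulomb's law, with a time-varying coefficient known only to be at least $\mu>0$. Our estimator uses an IMU, joint encoders and the contact forces. With a single contact, the force follows from the other measurements and the mass distribution. We assume bounded speeds and forces, and recurrent stances in which a foot stays loaded on a plane with continuous velocity. The mean force of each such stance must lie inside the friction cone of $\mu$ by a fixed margin, but the foot may slide all the time. For a small enough gain, the tilt, velocity and slip errors then converge globally and exponentially, up to a term linear in the measurement errors. On a level floor the observer is finite-dimensional. If the ground normals are unknown, it is given the stance intervals and solves a five-dimensional minimization for each, and the margin cannot be removed. A pendulum that stays loaded on a plane less steep than the friction angle meets the mean-force condition for every bounded motion, so it needs no excitation.

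## I. Introduction

A robot standing on one contact is a pendulum whose pivot carries no sensor. Benallegue, Benallegue and Chitour [1] observed that a fixed pivot turns the gyrometer and the encoders into a velocity sensor. This separates gravity from linear acceleration and gives an almost globally convergent tilt estimator.

The argument fails when the pivot slips, which is when balance control most needs a good estimate. Adding a constant horizontal velocity to the whole robot changes neither the inertial nor the encoder signals. Accordingly, [1] describes slippage as unobservable by inertial sensors. That paper ends by suggesting that a dynamical model of the pivot could reveal other unobservable quantities, such as yaw and contact forces.

We apply this suggestion to slip itself. Dry friction singles out the rest frame of the ground, because a sliding foot moves against the tangential force. At a given instant this says nothing about the sliding speed. Over a stance on a plane, with positive load and continuous foot velocity, we show that it determines the velocity as soon as the *mean* force lies strictly inside the friction cone. Neither the actual friction coefficient nor the normal of the plane is needed.

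The resulting estimator (i) tolerates permanent slip of bounded speed, (ii) uses only a lower bound on friction, and (iii) converges globally and exponentially at small gain when such stances recur. In exchange, it needs the contact force.

Section II gives the model and the assumptions. Section III defines the estimator, and Section IV proves its convergence. Section V shows when the stance condition is automatic and why its margin is necessary. Section VI discusses earlier work and the limits of the result.

## II. Problem statement

The IMU has position $p_s$, orientation $R_s$ and angular velocity $\omega_s$ in the world frame. Gravity is $-g_0e_z$, and $S$ is the skew-symmetric operator. The robot has $N$ possible contact points. Point $i$ has velocity $u_i$ and receives from the ground the force $f_i$, expressed per unit of total mass. We use the signals

$$
\begin{aligned}
y_g&=R_s^T\omega_s, & y_a&=R_s^T(\ddot p_s+g_0e_z),\\
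y_{r,i}&=R_s^T(u_i-\dot p_s), & y_{f,i}&=R_s^Tf_i .
\end{aligned}\tag{1}
$$

Each may carry an error of norm at most $\varepsilon\ge0$. The estimator does not know $\varepsilon$.

The encoders give the position $\ell_i$ of point $i$ in the sensor frame, so $y_{r,i}=\dot\ell_i+S(y_g)\ell_i$. The forces may come from foot sensors or joint torques. If the only external forces are gravity and one contact force, as for the pendulum of [1], Newton's law gives

$$
y_f=y_a+\Big(\frac{d}{dt}+S(y_g)\Big)^2\ell_G, \tag{2}
$$

where $\ell_G$ is the center of mass in the sensor frame. No force sensor is then needed, and differentiation errors count in $\varepsilon$.

For a unit vector $n$ and a force with $n^Tf>0$, let $P_n$ be the orthogonal projection on $n^\perp$ and set

$$
\phi(f,n)=\frac{\|P_nf\|}{n^Tf},\qquad
K_\mu(f,n)=\begin{cases}\{0\}&\text{if }\phi(f,n)<\mu,\\ \{-\lambda P_nf:\lambda\ge0\}&\text{otherwise.}\end{cases}\tag{3}
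$$

Isotropic Coulomb friction with any coefficient at least $\mu$ implies $u\in K_\mu(f,n)$. The coefficient may depend arbitrarily on time, place, load and speed.

The constants $V,F,\nu,T,\mu>0$ and $\kappa\ge0$ below are known. We call $[jT,(j+1)T]$ the $j$-th window.

**(A1)** At all times $\|\dot p_s\|\le V$, $\|u_i\|\le V$ and $\|f_i\|\le F$.

**(A2)** Whenever $f_i\ne0$, the ground normal $n_i$ satisfies $n_i^Tf_i>0$ and $\operatorname{dist}(u_i,K_\mu(f_i,n_i))\le\varepsilon$.

**(A3)** Each window contains a compact interval $I_j$ of positive length, called a stance, on which some contact $i_j$ has a constant normal $n$, a continuous velocity, and a force satisfying

$$
n^Tf\ge\nu,\qquad \phi\Big(\int_{I_j}f\,dt,\ n\Big)\le\kappa. \tag{4}
$$

Signals are Borel measurable and locally bounded, and $\dot p_s$ is absolutely continuous. Except in Theorem 2, we assume $\kappa<\mu$.

Flight phases and changes of support are allowed. Nothing requires the foot to stop. For example, $u=U(\cos\Omega t,\sin\Omega t,0)^T$ and $f=g_0(e_z-\mu u/U)$ satisfy the friction law and, over one revolution, the mean-force condition with $\kappa=0$.

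Our goal is to estimate the tilt $R_s^Te_z$, the velocity $R_s^T\dot p_s$ and the slip velocities $R_s^Tu_i$.

## III. State estimator

### A. State definition

Integrate the gyrometer by $\dot Q=QS(y_g)$, starting from the identity. The unknown rotation $E=QR_s^T$ satisfies $\|\dot E\|\le\varepsilon$. We take as state

$$x_1=E\dot p_s,\qquad x_2=Ee_z,$$

so that the velocity and the tilt are $Q^Tx_1$ and $Q^Tx_2$. From (1),

$$
\dot x_1=Qy_a-g_0x_2+w_1,\qquad \dot x_2=w_2, \tag{5}
$$

with $\|w_1\|\le(1+V)\varepsilon$ and $\|w_2\|\le\varepsilon$.

### B. State-observer and error dynamics

Inside each window the observer integrates

$$
\dot{\hat x}_1=Qy_a-g_0\hat x_2,\qquad \dot{\hat x}_2=0, \tag{6}
$$

and forms $\hat u_i=\hat x_1+Qy_{r,i}$ and $\hat f_i=Qy_{f,i}$. At the end of window $j$ it applies a correction $\xi_j$:

$$
\hat x_1^+=\operatorname{sat}(\hat x_1^--\xi_j),\qquad
\hat x_2^+=\hat x_2^--\beta(\hat x_1^+-\hat x_1^-). \tag{7}
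$$

Here $\operatorname{sat}$ is the projection on the ball of radius $V$, and $\beta>0$ is a gain. When working on a window, we use the values before the jump at its right endpoint.

To define $\xi_j$, fix constants

$$\kappa<\kappa_1<\mu_1<\mu,\qquad q=\kappa_1/\mu_1<1,$$

and write $K$ for $K_{\mu_1}$. A unit vector $n$ is *admissible* for a force signal $f$ on an interval $I$ if $n^Tf\ge\nu/2$ on $I$ and $\phi(\int_If\,dt,n)\le\kappa_1$.

**Level floor.** Let $\hat n=\hat x_2/\|\hat x_2\|$, or any unit vector if $\hat x_2=0$. Retain the pairs $(i,t)$ in the window for which $\hat n^T\hat f_i(t)\ge\nu/2$. Each has the residual

$$
\hat u_i(t)-\operatorname{proj}_{K(\hat f_i(t),\hat n)}\hat u_i(t). \tag{8}
$$

Let $\xi_j$ be an element of largest norm in the closure of the set of residuals, or zero if that set is empty. This requires only a projection on a ray and a running maximum. The stances need not be known.

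**Unknown normals.** The observer is given $I_j$ and $i_j$. Dropping the contact index, let $(\xi_j,m_j)$ minimize

$$
J(\xi,m)=\sup_{t\in I_j}\operatorname{dist}\big(\hat u(t)-\xi,\ K(\hat f(t),m)\big) \tag{9}
$$

over all $\xi$ with $\|\hat x_1^--\xi\|\le V$ and all $m$ admissible for $\hat f$ on $I_j$. This set is compact, and $J$ is lower semicontinuous because $K$ has a closed graph. Hence a minimizer exists unless the set is empty, in which case we put $\xi_j=0$.

In both cases the errors $\tilde x_k=\hat x_k-x_k$ obey, inside the windows,

$$
\dot{\tilde x}_1=-g_0\tilde x_2-w_1,\qquad \dot{\tilde x}_2=-w_2. \tag{10}
$$

Let $\tilde x_{k,j}$ be their values at the start of window $j$. Let $c_j$ be the value of $\tilde x_1$ at its end, before the jump, and put $\delta_j=\|\tilde x_{2,j}\|+\varepsilon$. From now on $C$ denotes constants depending only on $g_0,V,F,\nu,T,\kappa,\kappa_1,\mu_1,\mu$. On window $j$, (1) and (10) give

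$$
\|\tilde x_2\|+\|\tilde x_1-c_j\|+\|\hat u_i-Eu_i-c_j\|+\|\hat f_i-Ef_i\|\le C\delta_j. \tag{11}
$$

Since $\|x_1\|\le V$, the jump gives

$$
\|\tilde x_{1,j+1}\|\le\min\big(2V,\ \|c_j-\xi_j\|\big). \tag{12}
$$

## IV. Stability analysis

**Theorem 1.** *Assume (A1)–(A3) with $\kappa<\mu$, and consider either of the following cases.*

1. *All ground normals equal $e_z$, and the correction is defined by (8).*
2. *The normals are unknown, the stances $(I_j,i_j)$ are given, and the correction is defined by (9).*

*There is $\beta_*>0$ such that, for each $\beta\in(0,\beta_*]$, there is $M$ for which every solution of (6)–(7) satisfies*

$$
\|\tilde x_1(t)\|+\|\tilde x_2(t)\|\le Me^{-\beta g_0t/2}\big(\|\tilde x_1(0)\|+\|\tilde x_2(0)\|\big)+M\varepsilon \tag{13}
$$

*for all $t\ge0$. The constants $\beta_*$ and $M$ do not depend on the motion, the actual friction coefficients, the normals, the initial estimate or $\varepsilon$.*

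The slip estimate $Q^T\hat u_i$ has error at most $\|\tilde x_1\|+\varepsilon$, so it converges in the same way.

### A. Velocity error on one stance

We first record that the margins absorb small perturbations.

**Lemma 1.** *There is $\delta_0>0$ with the following property. Let $n,n'$ be unit vectors, $\|f\|\le F$, $n^Tf\ge\nu/4$ and $\|f'-f\|+\|n'-n\|\le\delta\le\delta_0$.*

1. *If $\phi(f,n)\le\kappa$, then $\phi(f',n')\le\kappa_1$.*
2. *If $\|u\|\le V$ and $\operatorname{dist}(u,K_\mu(f,n))\le\delta$, then $\operatorname{dist}(u,K(f',n'))\le C\delta$.*

*Proof.* The maps $\phi$ and $P_nf$ are Lipschitz where $\|f\|\le2F$ and $n^Tf\ge\nu/8$. This gives item 1. For item 2, let $u^\circ$ be the projection of $u$ on $K_\mu(f,n)$, so $\|u^\circ\|\le V$. If $u^\circ=0$, it belongs to $K(f',n')$. Otherwise $\phi(f,n)\ge\mu$ and $\|P_nf\|\ge\mu\nu/4$. For small $\delta$, the set $K(f',n')$ is then also a ray, and its direction differs from that of $u^\circ$ by at most $C\delta$. ∎

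The next lemma shows that, for a given normal, a velocity offset must violate the friction law at some instant. Put $\theta=\sqrt{1-q^2}$.

**Lemma 2.** *Let $n$ be admissible for $f$ on a compact interval $I$ of positive length. Let $u$ be continuous on $I$, and let $\bar u(t)\in K(f(t),n)$ satisfy $\|\bar u(t)-u(t)\|\le d$. If $c\in\mathbb R^3$ and $(1-\theta)\|c\|>2d$, then for some $t\in I$*

$$\operatorname{dist}\big(\bar u(t)+c,\ K(f(t),n)\big)\ge\theta\|c\|.$$

*Proof.* Suppose the distance is always smaller than $\theta\|c\|$, and put $b=c/\|c\|$. Then $K$ is never $\{0\}$. Thus $\|P_nf\|\ge\mu_1n^Tf$, and $\bar u=\lambda w$ with $\lambda\ge0$ and $w=-P_nf/\|P_nf\|$. The distance from $\bar u+c$ to the line spanned by $w$ is $\|w\times c\|$, so $|w^Tb|>q$.

When $w^Tb>q$, we have $b^T\bar u\ge0$, hence $b^Tu\ge-d$.

When $w^Tb<-q$, there are two possibilities. If $\lambda+w^Tc\ge0$, then $b^T\bar u\le-q^2\|c\|$. Otherwise the point of the ray nearest to $\bar u+c$ is the origin, so $b^T\bar u<-(1-\theta)\|c\|$. As $q^2\ge1-\theta$, both give

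$$b^Tu\le d-(1-\theta)\|c\|<-d.$$

The continuous function $b^Tu$ cannot cross this gap, so $w^Tb$ keeps one sign on $I$. Therefore

$$\Big|b^TP_n\int_If\,dt\Big|>q\int_I\|P_nf\|\,dt\ge\kappa_1\,n^T\!\int_If\,dt,$$

which contradicts admissibility. ∎

A wrong normal could still compensate for a wrong velocity. The following lemma excludes this, uniformly as the two normals approach each other.

**Lemma 3.** *There is a constant $L$, depending only on $\kappa_1,\mu_1$ and $F/\nu$, with the following property. Let $\|f\|\le2F$ on a compact interval $I$ of positive length, and let $n,n'$ both be admissible for $f$. If $u$ is continuous, $c\in\mathbb R^3$, and on $I$*

$$\operatorname{dist}(u,K(f,n))\le d,\qquad \operatorname{dist}(u+c,K(f,n'))\le d,$$

*then $\|c\|\le Ld$.*

*Proof.* The sets $K$ are cones. If the claim fails, rescaling gives a sequence of examples with $\|c\|=1$, $d\le1$ and $d\to0$. We omit its index. Exchanging $(u,n)$ and $(u+c,n')$ if necessary, assume $|n^Tc|\le|n'^Tc|$. We also change the signs of $u$ and $c$, so that the rays consist of nonnegative multiples of the tangential forces.

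*Step 1: coordinates.* Both normals make an angle at most $\arctan\kappa_1$ with the mean force. Their mutual angle $\vartheta$ is thus at most $2\arctan\kappa_1<\pi$. Choose orthonormal bases $(a,b,n)$ and $(a,b',n')$ with

$$n'=n\cos\vartheta+b\sin\vartheta,\qquad b'=b\cos\vartheta-n\sin\vartheta.$$

Write $f/(n^Tf)=Xa+Yb+n=Xa+Y'b'+Zn'$, so that

$$Y'=Y\cos\vartheta-\sin\vartheta,\qquad Z=Y\sin\vartheta+\cos\vartheta.$$

Put $\pi=(X,Y)$ and $\pi'=(X,Y')$. Then $\|\pi\|\le4F/\nu$ and $Z\ge\nu/(4F)$. In the $\pi$-plane, the two open friction cones become

$$\mathcal D=\{\|\pi\|<\mu_1\},\qquad \mathcal D'=\{\|\pi'\|<\mu_1Z\}.$$

At each time there are $\lambda,\lambda'\ge0$ such that $u$ is within $d$ of $\lambda(Xa+Yb)$ and $u+c$ is within $d$ of $\lambda'(Xa+Y'b')$. We take $\lambda=0$ if $\pi\in\mathcal D$, and $\lambda'=0$ if $\pi\in\mathcal D'$. Set

$$A=\lambda'-\lambda,\qquad B=\lambda\sin\vartheta.$$

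Up to an error of norm at most $2d$, the coordinates of $c$ in the basis $(a,b',n')$ are

$$
(c_1,c_2,c_3)=(AX,\ AY'-B,\ -BY). \tag{14}
$$

The pair $(A,B)$ is uniformly bounded. Indeed, if $\lambda=0$ then $\lambda'\mu_1Z\le3$, and if $\lambda'=0$ then $\lambda\mu_1\le3$. If both are positive, $(\pi,\vartheta)$ lies in a fixed compact set on which $\pi\ne0$ and $\pi'\ne0$. There the right side of (14) is an injective linear function of $(A,B)$, as one checks separately for $Y\ne0$ and $Y=0$. Compactness gives the bound.

We will use two continuous functions of time,

$$\sigma=a^Tu\,\sin\vartheta,\qquad \Delta=\|u+c\|-\|u\|.$$

Since $1-\cos\vartheta\le\kappa_1\sin\vartheta$, we have $\|\pi'-\pi\|\le C\sin\vartheta$. Consequently

$$
|\sigma-BX|\le d,\qquad \big|\Delta-A\|\pi'\|\big|\le CB+2d. \tag{15}
$$

*Step 2: passage to the limit.* Take a subsequence along which $\vartheta$ and $(c_1,c_2,c_3)$ converge, and the closures of the sets of values of $(\pi,A,B,\sigma,\Delta)$ converge in the Hausdorff metric to a compact set $\Sigma$. We keep the same names for the limits.

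The projection of $\Sigma$ on $(\sigma,\Delta)$ is connected, being a limit of connected compact sets. On $\Sigma$, relations (14) and (15) hold with $d=0$. Moreover

$$
\begin{gathered}
B\ge0,\qquad B+A\sin\vartheta\ge0,\\
(B>0\text{ or }A<0)\Rightarrow\pi\notin\mathcal D,\qquad A>0\Rightarrow\pi\notin\mathcal D'.
\end{gathered}\tag{16}
$$

These implications pass to the limit because their hypotheses are open and their conclusions are closed.

Let $\Pi$ be the projection of $\Sigma$ on $\pi$. In each example, admissibility says that the average of $\pi$ with weight $n^Tf$ satisfies $\|\pi\|\le\kappa_1$ and $\|\pi'\|\le\kappa_1Z$. Hence the convex hull of $\Pi$ meets $\mathcal D\cap\mathcal D'$. We obtain a contradiction by placing $\Pi$ in a convex set that misses $\mathcal D$ or $\mathcal D'$.

*Step 3: the case $c_3\ne0$.* By (14), $B>0$ and $Y$ has a fixed nonzero sign on $\Sigma$. On this half-plane use the projective coordinates

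$$s=\frac{X}{|Y|},\qquad r=\frac1{|Y|},$$

which preserve convexity. The set $\mathcal D$ becomes $\{r>H(s)\}$, with $H(s)=\sqrt{1+s^2}/\mu_1$. By (16), $r\le H(s)$ on $\Pi$.

On $\Sigma$ we have $s=\sigma/|c_3|$ and $r=B/|c_3|$. In particular, the values of $s$ fill a compact interval $G$. Let $s_*$ be its point nearest to zero.

Eliminating $A$ from (14) gives $c_1Y'=(c_2+B)X$. After division by $|Y|$, this reads

$$
(r-r_0)(s-s_0)=k,\qquad r_0=-\frac{c_2}{|c_3|},\quad s_0=-\frac{c_1\sin\vartheta}{|c_3|},
$$

for a constant $k$. If $c_1=0$, then $s_0=k=0$. If $c_1\ne0$, then $X$ never vanishes, and after possibly reversing $a$ we have $G\subset(0,\infty)$. In that case $s\ge s_0$ on $G$, because

$$|c_3|(s-s_0)=(B+A\sin\vartheta)X\ge0.$$

In both cases, $s_0\in G$ implies $s_0=s_*$. We now distinguish the sign of $k$.

- If $k<0$, then $\Pi$ is the graph over $G$ of the concave function $r_0+k/(s-s_0)$. The set of points with $r>0$ on or under this graph is convex and misses $\mathcal D$.
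- If $k>0$, then $\Pi$ is the graph of a decreasing function and $s_*=\min G$. Thus $r\le H(s_*)$ on $\Pi$.
- If $k=0$, then $r=r_0$ whenever $s\ne s_0$. Such values of $s$, if there are any, are dense in $G$, which gives $r_0\le H(s_*)$. Points with $s=s_0$ also satisfy $r\le H(s_*)$.

In the last two cases $\Pi$ lies in the convex set $G\times(0,H(s_*)]$. This set misses $\mathcal D$, since $s_*$ minimizes $H$ on $G$.

*Step 4: the case $c_3=0$.* Our initial ordering gives $|c_3\cos\vartheta-c_2\sin\vartheta|\le|c_3|$. Hence $c_2\sin\vartheta=0$, and $c_1^2+c_2^2=1$.

At a point of $\Sigma$ with $B>0$, (14)–(16) give

$$Y=0,\qquad |X|\ge\mu_1,\qquad \sigma=BX=-c_2X-c_1\sin\vartheta.$$

If $\vartheta>0$, then $|\sigma|=\sin\vartheta$. If $\vartheta=0$, then $c_2=-B\ne0$ and $|\sigma|\ge\mu_1|c_2|$. So $\sigma$ is bounded away from zero where $B>0$, and it vanishes where $B=0$. By connectedness, only one of these situations occurs.

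If $B>0$ throughout, $\sigma$ has a fixed sign. Then $\Pi$ lies in one of the two half-lines $\{Y=0,\ \pm X\ge\mu_1\}$, which miss $\mathcal D$.

If $B=0$ throughout, then $A\pi'=(c_1,c_2)$ and $\Delta=A\|\pi'\|=\pm1$. By connectedness, $A$ has a fixed sign. When $A<0$, (16) forces $\vartheta=0$ and so $\mathcal D=\mathcal D'$. For either sign, (16) therefore gives $\pi\notin\mathcal D'$. Thus $\Pi$ lies in

$$\{\pi:\ \pi'=\tau\operatorname{sign}(A)\,(c_1,c_2)\text{ for some }\tau\ge\mu_1Z\}.$$

This set misses $\mathcal D'$, and it is convex because $\pi'$ and $Z$ are affine in $\pi$. ∎

### B. Global exponential convergence

*Proof of Theorem 1.* We first show that there is $\delta_*>0$ such that

$$
\delta_j\le\delta_*\quad\Longrightarrow\quad\|c_j-\xi_j\|\le q\|c_j\|+C\delta_j. \tag{17}
$$

Take $\delta_*$ small enough for the applications of Lemma 1 below and for $\|\hat f_i\|\le2F$. Rotating all vectors by $E$ preserves (A2).

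Let $E_0=E(jT)$, so that $\|E-E_0\|\le T\varepsilon$ on the window. Let $n$, $u$ and $f$ belong to the stance $I_j$. There $\|\hat f-E_0f\|\le C\varepsilon$. By (4) and item 1 of Lemma 1, applied to the mean force, $E_0n$ is admissible for $\hat f$ on $I_j$. On a level floor (11) gives $\|\hat n-E_0e_z\|\le C\delta_j$, so $\hat n$ is admissible too.

*Case 1.* Every retained pair has true load $e_z^Tf_i\ge\nu/4$. By (A2), Lemma 1 and (11), there is $d\le C\delta_j$ such that each retained pair has a point $\bar u\in K(\hat f_i,\hat n)$ with

$$\|\bar u-Eu_i\|\le d,\qquad\|\hat u_i-\bar u-c_j\|\le d.$$

Let $\xi$ be its residual (8), and let $\zeta$ be the residual obtained with $\bar u+c_j$ in place of $\hat u_i$. The residual map of a closed convex set is 1-Lipschitz, so $\|\xi-\zeta\|\le d$. The projection inequality gives $\|c_j-\zeta\|^2\le\|c_j\|^2-\|\zeta\|^2$. Hence

$$
\|c_j-\xi\|\le d+\sqrt{\|c_j\|^2-(\|\xi\|-d)_+^2}. \tag{18}
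$$

By continuity, this also holds for $\xi_j$.

If $(1-\theta)\|c_j\|\le2d$, then (18) gives (17) at once. Otherwise we apply Lemma 2 to $Eu$ on $I_j$, all of whose times are retained, and obtain $\|\xi_j\|\ge\theta\|c_j\|-d$. Then (18) yields

$$\|c_j-\xi_j\|\le d+\sqrt{q^2\|c_j\|^2+4d\|c_j\|}\le q\|c_j\|+(1+2/q)d.$$

*Case 2.* By Lemma 1 and (11), there is $d\le C\delta_j$ such that on $I_j$

$$\operatorname{dist}(Eu,K(\hat f,E_0n))\le d,\qquad \|\hat u-Eu-c_j\|\le d.$$

The pair $(c_j,E_0n)$ is feasible in (9), since $\hat x_1^--c_j=x_1$, and its cost is at most $2d$. The minimizer therefore satisfies

$$\operatorname{dist}\big(Eu+c_j-\xi_j,\ K(\hat f,m_j)\big)\le3d$$

on $I_j$. Lemma 3 gives $\|c_j-\xi_j\|\le3Ld$. This proves (17).

*From one window to all times.* If $\delta_j>\delta_*$, then (12) gives $\|\tilde x_{1,j+1}\|\le2V\delta_j/\delta_*$. Together with (11), (12) and (17), this provides a constant $C_1>0$, independent of $\beta$, such that for every $j$

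$$
\|\tilde x_{1,j+1}\|\le q\|\tilde x_{1,j}\|+C_1\big(\|\tilde x_{2,j}\|+\varepsilon\big). \tag{19}
$$

Set

$$\beta_*=\frac{1-q}{3C_1+g_0T},\qquad \gamma=\beta g_0T<1.$$

The variable $z=\tilde x_2+\beta\tilde x_1$ is unchanged by the jump (7). Write $z_j=z(jT)$. From (10) and (19),

$$
\begin{aligned}
\|z_{j+1}\|&\le(1-\gamma)\|z_j\|+\gamma\beta\|\tilde x_{1,j}\|+C\varepsilon,\\
\|\tilde x_{1,j+1}\|&\le(q+C_1\beta)\|\tilde x_{1,j}\|+C_1\|z_j\|+C_1\varepsilon.
\end{aligned}
$$

The Lyapunov function $W_j=\|z_j\|+\frac{\gamma}{2C_1}\|\tilde x_{1,j}\|$ thus satisfies

$$
W_{j+1}\le\Big(1-\frac\gamma2\Big)\|z_j\|+\frac{\gamma}{2C_1}(q+3C_1\beta)\|\tilde x_{1,j}\|+C\varepsilon.
$$

For $\beta\le\beta_*$ we have $q+3C_1\beta\le1-\gamma$. Hence $W_{j+1}\le(1-\gamma/2)W_j+C\varepsilon$, and

$$W_j\le e^{-\gamma j/2}W_0+2C\varepsilon/\gamma.$$

For fixed $\beta$, $W$ is a norm on the pair of errors. Integrating (10) inside each window gives (13). ∎

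## V. Scope of the stance condition

### A. Pendulum in permanent contact

For the system of [1], the momentum balance supplies the mean-force condition.

**Corollary 1.** *Consider a robot subject only to gravity and one contact force. Its pivot stays on a fixed plane inclined by an angle at most $\alpha_0<\arctan\mu$, with continuous velocity and load at least $\nu$. Assume (A1), (A2), and that the center of mass has speed at most $V$. Choose $\kappa\in(\tan\alpha_0,\mu)$ and*

$$T\ge\frac{2V(1+\kappa)}{g_0(\kappa\cos\alpha_0-\sin\alpha_0)}.$$

*Then Theorem 1 applies to every such motion, with $I_j$ equal to the whole window.*

*Proof.* Over a window, $\int f\,dt=g_0Te_z+h$, where $h$ is the change in velocity of the center of mass. Since $\|h\|\le2V$,

$$\Big\|P_n\!\int f\,dt\Big\|\le g_0T\sin\alpha_0+2V\le\kappa(g_0T\cos\alpha_0-2V)\le\kappa\,n^T\!\int f\,dt.$$

This is (A3). ∎

By (2), this pendulum needs only the sensors of [1] and its mass distribution. On a level floor with $V=0.5$ m/s and $\kappa=0.3$, a window of $0.45$ s is long enough.

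### B. The limit case

The inequality $\kappa<\mu$ cannot be relaxed when the normals are unknown.

**Theorem 2.** *Let $\kappa=\mu$, $\varepsilon=0$, $F>g_0$ and $\nu\le g_0/\sqrt{1+\mu^2}$. Consider the motions satisfying (A1)–(A3) with unknown normals. Every causal estimator using (1) and the stances has the following limitations.*

1. *On some motion, its velocity error has upper limit at least $V/2$.*
2. *For every large enough $t$, there is a motion on which its tilt error at time $t$ is at least $V/(g_0t\sqrt{1+\mu^2})$.*

*Proof.* In all the examples, the stances are the whole windows.

1. On a slope of angle $\arctan\mu$ with friction coefficient $\mu$, place a robot with locked joints and its center of mass vertically above the pivot. It may rest, or slide downhill at the constant speed $V$. In both motions $f=g_0e_z$, and the signals (1) coincide. The velocities differ by $V$.

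2. Let a non-rotating block start downhill at speed $V$ on a slope of angle $\arctan\mu-\psi$, with friction coefficient $\mu$. Its deceleration is $g_0\sqrt{1+\mu^2}\sin\psi$. Choose $\psi$ so that it stops at time $t$:
$$\sin\psi=\frac{V}{g_0t\sqrt{1+\mu^2}}.$$
It then stays at rest. For large $t$, this motion satisfies (A1)–(A3). Up to time $t$ the force is constant and makes the angle $\psi$ with $e_z$. Mounting the IMU with an additional half-turn about this force leaves (1) unchanged on $[0,t]$, but changes the tilt by $2\sin\psi$. One of the two tilt errors is thus at least $\sin\psi$. ∎

### C. Flat feet

Suppose that several points touch the same plane, each obeys Coulomb's law, and their velocities lie within $\varepsilon$ of the velocity $u$ of one of them. Fix $\mu'\in(\kappa,\mu)$.

If $\|u\|>\varepsilon/\sqrt{1-(\mu'/\mu)^2}$, all points slide within the angle $\psi=\arcsin(\varepsilon/\|u\|)$ of $u$. The resultant $f$ then has $\phi(f,n)\ge\mu\cos\psi\ge\mu'$, and $-P_nf$ lies within the same angle of $u$. Hence $\operatorname{dist}(u,K_{\mu'}(f,n))\le\varepsilon$. For smaller $u$, this distance is at most $\|u\|$.

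So (A2) holds for the resultant, with $\mu'$ and a fixed multiple of $\varepsilon$. A flat foot sliding without spin is covered exactly. Spin adds an error of order at most the foot size times the spin rate.

## VI. Discussion and conclusion

Velocity-aided attitude observers have almost global or global guarantees when a velocity measurement is available [2], [3]. The linear model (5) and the use of an unnormalized tilt estimate come from this line of work. In [1] and its extension to humanoids [4], the measurement is provided by a contact point assumed to be fixed. Part of the stability theory of these tilt estimators has since been formally verified [5]. Contact-aided Kalman filters [6], [7] also treat the foot as fixed, up to noise.

Slip is commonly handled by detecting it and discounting the measurement [8], [9], or by adding vision [10]. Yu et al. [11] estimate the slip velocity by postulating that it decays exponentially, and their model loses observability when the decay rate is zero. Contact mechanics has also been built into estimators [12], [13], [14]. We know of no global convergence theorem for those methods under sustained slip.

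Using a force law to obtain velocity from accelerometers is an established idea, for tires [15] and for rotor drag [16]. The closest theoretical results are those of Grip et al. They adapt one parameter of a tire model under persistent excitation [17], and estimate road inclination with such a model [18]. Force and known sliding velocity have also been used to estimate a surface normal [19]. Correction (8) borrows the rule of projecting on the most violated constraint from Agmon and from Motzkin and Schoenberg [20].

To our knowledge, Theorem 1 is the first global exponential convergence result for proprioceptive tilt and velocity estimation under sustained slip with an arbitrarily varying friction coefficient that is only bounded below. Its new ingredient is the mean-force criterion of Lemmas 2 and 3.

The result has limits. The guaranteed rate is tied to a small gain. For unknown normals, $L$ comes from a compactness argument, so $\beta_*$ is not explicit, and (9) is convex in $\xi$ but not in $m$. Both corrections use a maximum over time and are therefore sensitive to outliers. Sensor biases are treated as bounded errors, and yaw is not estimated. We report no simulations or experiments. An explicit value of $L$ and a recursive correction for unknown normals are the natural next steps.
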